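# Controlling the False Discovery Exceedance with a Known Prior and an Unknown, Arbitrarily Dependent Null

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes control of the false discovery exceedance (FDX) usually requires a null distribution and a model for the dependence among tests. We show that neither is needed when the effects are i.i.d. from a known prior, are independent of the noise, and are non-null with probability $\pi<1/2$. We add synthetic effects to a few statistics and count their recoveries with alternating signs. This controls the FDX in finite samples for every joint law of the noise and every method of ranking the modified data.

We then prove that ranking by the full-data local false discovery rate (*lfdr*) is asymptotically optimal, uniformly over noise laws. This requires a growing expected number of signals, $\pi$ bounded away from $1/2$, and one of three conditions: the signals are sparse, the effect distribution dominates its own convolution square, or the noise has an i.i.d. Gaussian component. Under these conditions, given a consistent *lfdr* estimate, our procedure asymptotically matches the best rule that knows the noise law and works at any fixed smaller tolerance. For a fixed prior and stationary noise, no estimate need be supplied. A counterexample shows that the threshold $1/2$ is sharp.

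## 1 Introduction

### 1.1 False Discovery Exceedance and Dependence

A procedure controls the FDX at level $(\gamma,\alpha)$ if its false discovery proportion (FDP) exceeds $\gamma$ with probability at most $\alpha$. Basu, Fu, Saretto and Sun (2021) developed an empirical Bayes approach to this criterion. Their oracle ranks hypotheses by the *lfdr* and takes its cutoff from the Poisson binomial posterior law of the number of false discoveries.

Strong dependence is a main reason to prefer the FDX to the false discovery rate (FDR), but it undermines both steps. The Poisson binomial law requires independence. Basu et al. prove that the ranking is optimal for independent and for equicorrelated Gaussian noise, and they give a ten-hypothesis counterexample for block correlation.

### 1.2 The Unknown Null

Dependence also makes the null distribution hard to specify (Efron, 2004). Among 2.4 million trading strategies, at level $(0.1,0.05)$, Basu et al. make 20 discoveries with an empirical null and 417,137 with the theoretical null.

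Their oracle knows the prior, knows the null, and knows that the tests are independent. We ask what can be done with the prior alone. This is the relevant question when signals are easier to simulate than noise.

### 1.3 FDX Control with Signed Decoys

We bound the number of true discoveries from below by measuring how often artificial signals are found.

> **A prototype algorithm**
>
> **Step 1.** Choose a few statistics at random to serve as decoys. Add a geometrically distributed number of synthetic effects to each.
>
> **Step 2.** Rank the modified data by any method, without revealing which statistics are decoys.
>
> **Step 3.** Along the ranking, count $+1$ for a decoy with an odd number of added effects and $-1$ for one with an even number. Choose a cutoff at which these counts certify enough true discoveries.

### 1.4 Contributions

Throughout, the effects are i.i.d. and independent of the noise.

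- **Validity.** For a known prior with $\pi<1/2$, the procedure controls the FDX for every noise law and every number of tests (Theorem 1). Upper and lower bounds on the prior also suffice (Proposition 2).
- **Optimal ranking.** Under any of conditions (C1)–(C3) in Section 2.3, consider a rule whose number of rejections is at most of the order of the number of signals. Its number of true discoveries is asymptotically equal to its posterior mean. Hence the *lfdr* ranking is asymptotically optimal, without mixing, exchangeability or joint normality (Theorem 2).
- **Oracle power.** Under the same conditions, a consistent *lfdr* estimate gives oracle power, up to an arbitrarily small margin in $\gamma$ (Theorem 3). For a fixed prior, one procedure achieves this for all stationary noise laws allowed by those conditions (Corollary 1).
- **Sharpness.** For $1/2\le\pi<1-\gamma$ and $\alpha<1/2$, there is a prior for which validity under unknown noise and oracle power are incompatible (Theorem 4).

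### 1.5 Connection to Existing Work

Optimality of the *lfdr* for expectation-based criteria is due to Sun and Cai (2007, 2009) and, under general dependence, Heller and Rosset (2021). Nie and Wu (2023) determine the optimal power under high-probability FDP control for independent tests. Fan, Han and Gu (2012) estimate the FDP of marginal threshold rules under a known Gaussian covariance. Theorem 2 covers non-Gaussian noise and rules that use all the data in any manner.

Lehmann and Romano (2005) allow arbitrary dependence but need valid marginal $p$-values. Work on unknown or distorted nulls relies on a Gaussian form (Roquain and Verzelen, 2022), an expansion around it (Sun and Stephens, 2018), or several statistics per hypothesis (Zheng et al., 2026).

Several of our ingredients have precedents.

- Artificial signals are used in error seeding (Mills, 1972), astronomical injection tests (Christiansen et al., 2013) and finance (Harvey and Liu, 2020).
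- Inverting a known channel to estimate a loss, and learning sliding-window rules from that estimate, are ideas from universal denoising (Weissman et al., 2005).
- Lemma 1 plays the role of the coin-flip property of knockoffs (Barber and Candès, 2015). We convert it into a simultaneous bound in the manner of Katsevich and Ramdas (2020).
- The proof of Theorem 2 is related to pinning (Montanari, 2008; Raghavendra and Tan, 2012), which decorrelates a posterior by revealing hidden coordinates. Our conclusion concerns the original posterior.

To our knowledge, the signed decoy design and its consequences are new.

### 1.6 Example and Illustration

Take $\pi=0.2$, effects equal to $-2$, and standard normal noise, and reject below $-3$. Let $v_n$ be the probability of rejecting a statistic that carries $n$ effects, so that $v_1\approx0.159$ and $v_2\approx0.841$.

A synthetic effect lands on a real signal one time in five. It is therefore recovered at rate $0.8v_1+0.2v_2\approx0.295$, almost twice the correct rate. With $r=\pi/(1-\pi)$, deeper decoys cancel this bias by telescoping:
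$$\sum_{n\ge1}(-1)^{n-1}r^n\{(1-\pi)v_n+\pi v_{n+1}\}=\pi v_1 .$$
The weights $r^n$ are summable exactly when $\pi<1/2$. Lemma 1 shows that the cancellation survives arbitrary dependence and data-dependent selection.

### 1.7 Organization

Section 2 formulates the problem. Section 3 gives the procedure and the main theorems. Section 4 treats estimated rankings and uncertain priors, and Section 5 discusses limitations. The longer proofs are in the supplementary material.

## 2 Problem Formulation

### 2.1 Model and Notation

For $i\in[m]=\{1,\dots,m\}$, we observe
$$Z_i=\theta_i\mu_i+W_i,\qquad \theta_i\overset{iid}{\sim}\mathrm{Bernoulli}(\pi),\quad \mu_i\overset{iid}{\sim}G,\quad W\sim Q, \tag{1}$$
where $\theta$, $\mu$ and $W$ are independent. Hypothesis $i$ is null when $\theta_i=0$. The law $Q$ is any distribution on $\mathbb R^m$, including a point mass, and may change with $m$.

Except in Theorem 4, we assume $0<\pi\le\bar\pi$ for a fixed $\bar\pi<1/2$. Put
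$$s=m\pi,\qquad r=\frac{\pi}{1-\pi},\qquad \bar r=\frac{\bar\pi}{1-\bar\pi},\qquad \kappa=\frac1{1-2\bar\pi}.$$
For $x\in\mathbb R^m$ and $D\subset[m]$, write $x_D=\sum_{i\in D}x_i$. Fix a Borel version $p:\mathbb R^m\to[0,1]^m$ of
$$p_i(z)=\mathbb P(\theta_i=1\mid Z=z).$$
The full-data *lfdr* of hypothesis $i$ is $1-p_i(Z)$.

### 2.2 FDX and Power

A rule is a possibly randomized rejection set $D=D(Z)$. Its FDP is $(|D|-\theta_D)/(|D|\vee1)$, and its FDX is $\mathbb P(\mathrm{FDP}>\gamma)$.

Under an FDX constraint, the expected number of true positives can be inflated by rejecting everything with probability $\alpha$. Following a suggestion in the discussion of Basu et al., we credit discoveries only when the FDP is acceptable:
$$\mathrm{Pow}_\gamma(D)=s^{-1}\,\mathbb E\big[\theta_D\,\mathbf 1\{\mathrm{FDP}(D)\le\gamma\}\big],\qquad \Omega_Q(\gamma)=\sup_D\mathrm{Pow}_\gamma(D).$$
The supremum is over all rules, which may use $\pi$, $G$ and $Q$. They need not satisfy an FDX constraint or follow a ranking.

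### 2.3 Conditions for the Power Results

This subsection is not needed for validity. For $\sigma\ge0$, let $\mathcal Q_\sigma$ contain the laws of $U+\sigma\zeta$, where $U$ is arbitrary and $\zeta\sim\mathcal N(0,I_m)$ is independent of $U$. In particular, $\mathcal Q_0$ contains every law.

Let $f$ and $\bar f$ be the densities, with respect to a common dominating measure, of
$$G*\mathcal N(0,\sigma^2)\qquad\text{and}\qquad\sum_{n\ge2}\bar r^{\,n-2}\,G^{*n}*\mathcal N(0,\sigma^2).$$
For $s\ge1$, define
$$\omega(x)=\int\bar f\,\min\{1,x\bar f/f\},\qquad e_m=s^{-1/8}+\{\pi\,\omega(s^{-3/4})\}^{1/6}, \tag{2}$$
where the minimum is $1$ if $f=0$.

The function $\omega$ is nondecreasing and bounded by $\kappa$. By dominated convergence, $\omega(0+)=0$ if the second measure is absolutely continuous with respect to the first. Hence $e_m\to0$ whenever $s\to\infty$ and one of the following holds.

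- **(C1)** $\pi\to0$ and $\sigma=0$. Both $G$ and $Q$ are unrestricted and may vary with $m$.
- **(C2)** $G$ is fixed, $G*G\ll G$, and $\sigma=0$. The noise is unrestricted. This includes every $G$ with a positive density on $\mathbb R$.
- **(C3)** $G$ is any fixed law and $\sigma>0$ is fixed. The component $U$ is unrestricted.

For (C2), note that $G*G\ll G$ implies $G^{*n}\ll G$ by induction. The equicorrelated model of Basu et al. satisfies (C3), and their counterexample has a prior of type (C2).

For standard Cauchy effects, $dG^{*n}/dG\le n$. Thus $\omega(x)=O(x)$ and $e_m=O(s^{-1/8})$.

## 3 A Procedure for FDX Control

### 3.1 The Procedure

Fix $\varepsilon\in(0,1]$ and $\lambda\in(0,1/2]$, and put $k=\varepsilon s$. Fix finitely many score maps $g^{(j)}:\mathbb R^m\to[0,1]^m$, with positive weights satisfying $\sum_jw_j\le1$. A single map is allowed. Hypotheses are ranked by decreasing score, with ties broken by index.

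**Procedure 1.**

1. Independently of the data, draw i.i.d. depths $N_i$ with
$$\mathbb P(N_i=0)=c,\qquad \mathbb P(N_i=n)=c\,\varepsilon r^n\quad(n\ge1),$$
where $c=\{1+\varepsilon r/(1-r)\}^{-1}$. Form $Y_i$ by adding $N_i$ independent draws from $G$ to $Z_i$. Call $i$ a *decoy* if $N_i\ge1$.

2. For each $j$ and each initial segment $P$ of the ranking by $g^{(j)}(Y)$, let $A$ and $B$ count the decoys in $P$ of odd and even depth. Set
$$L_j(P)=\frac{\big[A\log(1+\lambda)+B\log(1-\lambda)+\log(\alpha w_j)\big]_+}{-\log(1-\lambda\varepsilon)}.$$

3. Among pairs $(j,P)$ satisfying
$$L_j(P)\ge(1-\gamma)(|P|-A-B),$$
choose one that maximizes $L_j(P)$. Reject the non-decoys in $P$, and call this set $\widehat D$.

The empty segment is always eligible. The total number of decoys, $J$, is binomial, and
$$\mathbb EJ=m(1-c)\le\kappa k. \tag{3}$$

### 3.2 The Conditional Law of the Decoys

Define the mutually exclusive indicators
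$$a_i=\mathbf 1\{N_i\text{ odd}\},\qquad b_i=\mathbf 1\{N_i\ge2\text{ and even}\},\qquad t_i=\theta_i\mathbf 1\{N_i=0\}.$$
Let $u_i=a_i-b_i-\varepsilon t_i$.

The statistic $Y_i$ carries $M_i=\theta_i+N_i$ effects. List their values, putting the real effect last if there is one. Let $\mathcal G$ be generated by $W$ and these $m$ lists. The lists do not record whether the last effect is real, and $Y$ is $\mathcal G$-measurable.

**Lemma 1 (No Selection Bias under Arbitrary Noise).** *Given $\mathcal G$, the $u_i$ are independent with mean zero. Consequently, for every set $D=D(Y)$,*
$$\mathbb E\Big(t_D-\frac{a_D-b_D}{\varepsilon}\Big)^2\le\frac{2\kappa s^2}{k}. \tag{4}$$

*Proof.* The triples consisting of $\theta_i$, $N_i$ and list $i$ are independent across $i$ and independent of $W$. Given $(\theta_i,N_i)$, the list has law $G^{\otimes M_i}$. So, given $\mathcal G$, the pairs $(\theta_i,N_i)$ are independent, and each has its conditional law given $M_i$. There are three cases.

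- If $M_i=0$, then $u_i=0$.
- If $M_i=1$, the pairs $(1,0)$ and $(0,1)$ have weights $\pi c$ and $(1-\pi)c\varepsilon r=\pi c\varepsilon$. They give $u_i=-\varepsilon$ and $u_i=1$.
- If $M_i=n\ge2$, the pairs $(1,n-1)$ and $(0,n)$ both have weight $\pi c\varepsilon r^{n-1}$. One gives $u_i=1$ and the other gives $u_i=-1$.

The mean is zero in each case. Since $D$ is $\mathcal G$-measurable,
$$\mathbb E u_D^2\le\sum_i\mathbb Eu_i^2\le\mathbb EJ+\varepsilon^2s\le2\kappa k.$$
Dividing by $\varepsilon^2$ gives (4). ∎

### 3.3 Properties of the Procedure

**Theorem 1 (Finite-Sample Control).** *Assume model (1) with known $(\pi,G)$ and $0<\pi<1/2$. For every $m$, every $Q$ and all score maps, with probability at least $1-\alpha$,*
$$t_P\ge L_j(P)\quad\text{for every }j\text{ and every initial segment }P\text{ of ranking }j. \tag{5}$$
*In particular, Procedure 1 controls the FDX at level $(\gamma,\alpha)$.*

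*Proof.* Condition on $\mathcal G$, which fixes every ranking. As $P$ grows along ranking $j$, Lemma 1 shows that
$$\prod_{i\in P}(1+\lambda u_i)=(1+\lambda)^{a_P}(1-\lambda)^{b_P}(1-\lambda\varepsilon)^{t_P}$$
is a nonnegative martingale starting at $1$. By the maximal inequality, it reaches $1/(\alpha w_j)$ with probability at most $\alpha w_j$. Taking logarithms and a union bound gives (5).

For the selected segment, $\widehat D$ has $|P|-A-B$ elements, of which $t_P$ are non-null. Thus (5) and Step 3 give $\mathrm{FDP}\le\gamma$. ∎

The next theorem concerns the original data. Decoys appear only in its proof.

**Theorem 2 (Optimal Ranking under Dependence).** *Let $\pi\le\bar\pi<1/2$, $s\ge1$ and $Q\in\mathcal Q_\sigma$. Let $D$ be any rule with $|D|\le\beta s$. There is a constant $C$, depending only on $\bar\pi$ and $\beta$, such that*
$$\mathbb E\,|\theta_D-p(Z)_D|\le Cse_m. \tag{6}$$
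*If $P$ consists of the $|D|$ highest-ranked hypotheses under a score map $g$, then*
$$\mathbb E(\theta_D-\theta_P)_+\le Cse_m+\mathbb E\|g(Z)-p(Z)\|_1. \tag{7}$$

Take $g=p$ and suppose $e_m\to0$. Replacing such a rule by the *lfdr* list of the same length then loses only $o(s)$ true discoveries, uniformly over $\mathcal Q_\sigma$. The gain from departing from the *lfdr* ranking, seen in the counterexample of Basu et al., therefore vanishes on this scale.

The size restriction is harmless. A rule with $\mathrm{FDP}\le\gamma$ rejects at most $\theta_{[m]}/(1-\gamma)$ hypotheses.

To state the power of Procedure 1, put
$$\Delta(k)=\Big\{\frac{3\kappa^2k^2}{s}+8\pi k\,\omega(k/s)\Big\}^{1/2},\qquad d_j=\frac{\mathbb E\|g^{(j)}(Z)-p(Z)\|_1}{s}.$$

**Theorem 3 (Oracle Inequality).** *Let $\pi\le\bar\pi<1/2$, $1\le k\le s$, $Q\in\mathcal Q_\sigma$ and $0<\eta<\gamma<1$. For every $j$,*
$$\mathrm{Pow}_\gamma(\widehat D)\ge\Omega_Q(\gamma-\eta)-C\alpha-\frac C\eta\Big\{d_j+e_m+\Delta(k)+\lambda+\frac{1-\log(\alpha w_j)}{\lambda k}\Big\},$$
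*where $C$ depends only on $\bar\pi$ and $\gamma$.*

The proofs of Theorems 2 and 3 are in Supplements B and C. For $e_m\le1/2$, our *default tuning* is
$$k=k_*:=\min\big\{s^{1/4},\,[\pi\omega(s^{-3/4})]^{-1/3}\big\},\qquad\lambda=k_*^{-1/2},$$
with the procedure run at the stricter level $\min(\alpha,1/k_*)$. Direct substitution gives
$$e_m/2\le k_*^{-1/2}\le e_m,\qquad\Delta(k_*)\le Ce_m^2. \tag{8}$$

Suppose the analyst uses the single score map $p$ computed from a working noise model. If the model is wrong, the FDX is still controlled. If it is right and belongs to $\mathcal Q_\sigma$, then for fixed $\alpha$,
$$\mathrm{Pow}_\gamma(\widehat D)\ge\Omega_Q(\gamma-\eta)-O\{\eta^{-1}e_m\log(1/e_m)\},$$
uniformly in $Q$.

The margin $\eta$ can be removed when enough hypotheses have *lfdr* strictly below $\gamma$.

**Proposition 1 (Equal Tolerances).** *Let $Q\in\mathcal Q_\sigma$ and $e_m\to0$. Suppose that, for fixed $\gamma_0<\gamma$ and $c_0>0$, at least $c_0s$ hypotheses have lfdr at most $\gamma_0$, with probability tending to one. Then*
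$$\lim_{\eta\downarrow0}\ \limsup_{m\to\infty}\,\{\Omega_Q(\gamma)-\Omega_Q(\gamma-\eta)\}=0.$$

The proof is in Supplement D.

### 3.4 The Majority Condition

No other method can remove the restriction $\pi<1/2$ for all priors.

**Theorem 4 (Sharpness).** *Fix $1/2\le\pi<1-\gamma$ and let*
$$G=\tfrac1{2\pi}\delta_1+\big(1-\tfrac1{2\pi}\big)\delta_2.$$
*Let $\sigma\ge0$ satisfy $\tau:=\mathbb P(\sigma|\zeta_1|\ge1/2)<\gamma$. There are laws $Q_m\in\mathcal Q_\sigma$ with the following properties.*

1. *For every $\gamma'>\tau$, $\ \liminf\Omega_{Q_m}(\gamma')\ge(1-\tau)/(2\pi)$.*
2. *Every sequence of rules controlling the FDX at $(\gamma,\alpha)$ throughout $\mathcal Q_\sigma$ has $\limsup\mathrm{Pow}_\gamma\le\alpha$ under $Q_m$.*

*Moreover, for another sequence of laws in $\mathcal Q_\sigma$ and a suitable rule, the left side of (6) is of order $s$.*

For $\alpha<1/2$ and small $\sigma$, the two bounds leave a constant gap. The proof is in Supplement E.

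## 4 Implementation and Related Issues

### 4.1 Estimation of the *lfdr*

Any estimator applied to $Y$ may serve as a score map. Theorem 3 charges only a logarithmic price for trying several of them. For stationary noise, this removes the need for a working model.

Enumerate all maps of the form
$$g_i(z)=\min\{1,\,h(z_{i-l},\dots,z_{i+l})_+\},$$
where $l\ge0$, $h$ is a polynomial with rational coefficients, and $z_i=0$ outside $[m]$. Use the first $m$ maps, with weights $w_j=1/\{j(j+1)\}$.

**Corollary 1 (Unknown Stationary Noise).** *Fix $\pi<1/2$ and assume (C2) or (C3). With this list and the default tuning, Procedure 1 controls the FDX for every noise law. For every stationary process $(W_i)_{i\in\mathbb Z}$ whose finite sections have laws $Q_m\in\mathcal Q_\sigma$,*
$$\liminf_{m\to\infty}\{\mathrm{Pow}_\gamma(\widehat D)-\Omega_{Q_m}(\gamma-\eta)\}\ge0\qquad\text{for all }\eta\in(0,\gamma).$$

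*Proof.* Validity is Theorem 1. Extend (1) to $i\in\mathbb Z$ and put $p_i^{(l)}=\mathbb E(\theta_i\mid Z_{i-l},\dots,Z_{i+l})$. By martingale convergence, $p_0^{(l)}\to p_0^{(\infty)}$ in $L^2$. For $l<i\le m-l$,
$$p_i(Z)-p_i^{(l)}=\mathbb E\big(p_i^{(\infty)}-p_i^{(l)}\mid Z_1,\dots,Z_m\big).$$
By stationarity, its $L^2$ norm is at most $\|p_0^{(\infty)}-p_0^{(l)}\|_{L^2}$.

By the theorems of Lusin and Weierstrass, $p_0^{(l)}$ can be approximated in $L^1$ by a clipped rational polynomial. The $2l$ boundary indices contribute at most $2l/s$ to $d_j$. Hence $\inf_j\limsup_m d_j=0$. Apply Theorem 3 and (8) with $j$ fixed, and then take the infimum over $j$. ∎

### 4.2 Uncertainty about the Prior

Some knowledge of the prior is unavoidable. If $\pi=0$ were allowed, any data could be pure noise, and a valid rule could make rejections only with probability $\alpha$. Exact knowledge is not needed, however.

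**Proposition 2 (Bounds on the Prior).** *Suppose that $r_-G_0\le rG\le r_+G_0$ as measures, for a known law $G_0$ and known $0<r_-\le r_+\le\bar r$. Draw synthetic effects from $G_0$, and use depth probabilities $q_n$ satisfying*
$$\frac{q_1}{q_0}=\varepsilon r_-,\qquad\frac{q_n}{q_{n-1}}=\begin{cases}r_+,&n\text{ even},\\ r_-,&n\ge3\text{ odd}.\end{cases}$$
*Then Theorem 1 holds. Theorem 3 holds with an additional loss of at most $2\kappa^2k(r_+/r_--1)$.*

*Proof.* Let $\rho=r\,dG/dG_0\in[r_-,r_+]$. Given a list of length $n\ge1$ with last entry $x$, the odds of $N_i=n$ against $N_i=n-1$ are $q_n/\{q_{n-1}\rho(x)\}$. These odds are at most $\varepsilon$ for $n=1$, at least $1$ for even $n$, and at most $1$ for odd $n\ge3$. Thus $\mathbb E(u_i\mid\mathcal G)\le0$. Conditional independence is unchanged, so the product in Theorem 1 is a supermartingale and the same proof applies.

For power, compare this design with the exact one at the same $\varepsilon$. Before normalization, both give weight $1$ to depth zero. At depth $n$, both measures on the synthetic effects lie between $\varepsilon(r_-G_0)^{\otimes n}$ and $\varepsilon(r_+G_0)^{\otimes n}$. Since $r_-\le2\pi$, the designs can be coupled, independently of the data, to differ with probability at most
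$$m\varepsilon\sum_{n\ge1}(r_+^n-r_-^n)\le m\varepsilon\kappa^2(r_+-r_-)\le2\kappa^2k(r_+/r_--1).$$
Power changes by at most this probability. ∎

The additional loss vanishes if $r_+/r_-\to1$ and $k$ grows slowly enough. The bounds may come from an independent study, in which case their failure probability is added to $\alpha$.

## 5 Discussion

When the nulls are the majority and the effects are independent of the noise, a known prior can replace both the null distribution and the dependence model in FDX control. A model of the noise is then needed only to rank well.

The results have several limits. They do not show how to learn the prior from the same data. The rates are worst-case bounds that we do not claim are sharp, and we have not studied numerical performance. Computing the exact *lfdr* under a complicated working model may be difficult.

One case of the power theory remains open: fixed $\pi$, an effect law violating (C2), such as a point mass, and noise with no i.i.d. Gaussian component. Theorem 1 applies there, but our bounds do not establish optimality.

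# Supplementary Material

In Supplements B–D we may take competing rules to be deterministic, by conditioning on their random seeds.

We use one elementary bound several times. If $X$ has mean $s$ and variance at most $s$, then
$$\mathbb E[X\mathbf 1\{X>2s\}]\le2, \tag{9}$$
because $x\le2(x-s)^2/s$ for $x>2s$. This applies to both $\theta_{[m]}$ and $p(Z)_{[m]}$.

## A The Decoys Are Hard to Detect

Put $\tilde\theta_i=\mathbf 1\{M_i\ge1\}$. The vectors $t\le\theta\le\tilde\theta$ agree outside the $J$ decoys.

**Lemma 2.** *For $Q\in\mathcal Q_\sigma$, the laws of $(\theta,Z)$ and $(\tilde\theta,Y)$ are within total variation distance $\Delta(k)$.*

*Proof.* It suffices to prove the bound given $U$. After subtracting $U$, both laws are products of identical factors.

On label $0$, the two factors are $(1-\pi)\mathcal N(0,\sigma^2)$ and $(1-\pi)c\,\mathcal N(0,\sigma^2)$. By the weights in Lemma 1,
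$$\mathbb P(M_i=1)=\pi c(1+\varepsilon),\qquad\mathbb P(M_i=n)=2\pi c\varepsilon r^{n-1}\quad(n\ge2).$$
On label $1$, the densities are therefore $\pi f$ and $\pi(vf+h)$, where $v=c(1+\varepsilon)$ and $0\le h\le4\pi\varepsilon\bar f$.

We have $1-c\le\kappa\pi\varepsilon$ and $|1-v|\le\kappa\varepsilon$. Also,
$$(\sqrt{vf+h}-\sqrt f)^2\le2(1-\sqrt v)^2f+2\min\{h,\,h^2/(4f)\}.$$
The squared Hellinger distance between the factors, defined as $\int(\sqrt{dP}-\sqrt{dP'})^2$, is thus at most
$$(\kappa\pi\varepsilon)^2+2\pi\kappa^2\varepsilon^2+8\pi^2\varepsilon\,\omega(\varepsilon)\le\Delta(k)^2/m.$$
Squared Hellinger distance is subadditive over products and bounds squared total variation distance. ∎

## B Proof of Theorem 2

We show that the decoys estimate the number of true discoveries while barely changing the posterior means.

If $e_m>1$, the claims follow from $|D|\le\beta s$. Otherwise, generate decoys with $k=k_*\ge1$ and write $\Delta=\Delta(k_*)$. Define
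$$\bar p(z)=p(z)\,\mathbf 1\{p(z)_{[m]}\le2s\}.$$
By (9), $\mathbb E\|p(Z)-\bar p(Z)\|_2^2\le\mathbb E\|p(Z)-\bar p(Z)\|_1\le2$.

**Step 1: the posterior means are stable.** The added randomness is independent of $(\theta,Z)$, so
$$\mathbb E(\theta\mid Z,N,Y)=p(Z). \tag{10}$$
Let $H(x,z)=\sum_i\bar p_i(z)\{\bar p_i(z)-2x_i\}$. For binary $x$, this lies in $[-4s,2s]$, and $\|x-\bar p(z)\|_2^2=x_{[m]}+H(x,z)$. Moreover, $H(\theta,Y)\le H(\tilde\theta,Y)+2J$. Lemma 2 and (3) give
$$\begin{aligned}\mathbb E\|\theta-\bar p(Y)\|_2^2&\le s+\mathbb EH(\theta,Z)+6s\Delta+2\kappa k\\&\le\mathbb E\|\theta-p(Z)\|_2^2+2+6s\Delta+2\kappa k.\end{aligned}$$
By (10), the left side equals $\mathbb E\|\theta-p(Z)\|_2^2+\mathbb E\|p(Z)-\bar p(Y)\|_2^2$. Using (8) and $k\le s^{1/4}$, we obtain
$$\mathbb E\|p(Z)-\bar p(Y)\|_2^2\le Cse_m^2. \tag{11}$$

**Step 2: the count is predictable after adding decoys.** Let $D'=D(Y)$. By (10), $p(Z)_{D'}$ is the best mean-square predictor of $\theta_{D'}$ from $(Z,N,Y)$. The quantity $(a_{D'}-b_{D'})/\varepsilon$ is another such predictor. Since $|\theta_{D'}-t_{D'}|\le J$, inequality (4) yields
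$$\|\theta_{D'}-p(Z)_{D'}\|_{L^2}\le\|J\|_{L^2}+s\sqrt{2\kappa/k}\le Cse_m.$$
Here we used $\mathbb EJ^2\le\kappa k+\kappa^2k^2$.

Cauchy–Schwarz and (11) give
$$\mathbb E|p(Z)_{D'}-\bar p(Y)_{D'}|\le\sqrt{\beta s}\,\{\mathbb E\|p(Z)-\bar p(Y)\|_2^2\}^{1/2}\le Cse_m.$$
Together with $|\tilde\theta_{D'}-\theta_{D'}|\le J$, these bounds show that
$$\mathbb E|\tilde\theta_{D(Y)}-\bar p(Y)_{D(Y)}|\le Cse_m.$$

**Step 3: return to the original data.** The last integrand is a function of $(\tilde\theta,Y)$ with values in $[0,\beta s]$. By Lemma 2, evaluating it at $(\theta,Z)$ changes its mean by at most $\beta s\Delta$. Replacing $\bar p$ by $p$ then costs at most $2$. This proves (6).

Finally, $g(Z)_P\ge g(Z)_D$ implies $p(Z)_D-p(Z)_P\le\|g(Z)-p(Z)\|_1$. Applying (6) to both $D$ and $P$ proves (7). ∎

## C Proof of Theorem 3

Fix $j$ and a competing rule $D$, and let $\beta=2/(1-\gamma)$. Replace $D$ by the empty set when $|D|>\beta s$. If such a set has $\mathrm{FDP}\le\gamma$, then $\theta_{[m]}>2s$. By (9), the replacement costs at most $2/s\le2e_m$ in power.

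Let $P(z)$ be the first $|D(z)|$ hypotheses under $g^{(j)}(z)$. For binary $x$, define
$$X(x,z)=x_{D(z)}\mathbf 1\{x_{D(z)}\ge(1-\gamma+\eta)|D(z)|\},\qquad\Gamma_1(x,z)=(x_{D(z)}-x_{P(z)})_+.$$
Both functions take values in $[0,\beta s]$. From now on, evaluate them at $(\tilde\theta,Y)$ and write $P=P(Y)$. Lemma 2 and (7) give
$$\mathbb EX\ge s\,\mathrm{Pow}_{\gamma-\eta}(D)-\beta s\Delta(k),\qquad\mathbb E\Gamma_1\le Cs\{d_j+e_m+\Delta(k)\}. \tag{12}$$

**Accuracy of the lower bound.** Put $\ell=-\log(\alpha w_j)$ and
$$y=\frac{a_P-b_P}{\varepsilon}-\frac{\lambda J}{\varepsilon}-\frac{\ell}{\lambda\varepsilon}.$$
We have $\log(1\pm\lambda)\ge\pm\lambda-\lambda^2$ and $-\log(1-\lambda\varepsilon)\le\lambda\varepsilon/(1-\lambda\varepsilon)$. Since $y_+\le J/\varepsilon$, it follows that
$$L_j(P)\ge(1-\lambda\varepsilon)y_+\ge\frac{a_P-b_P}{\varepsilon}-\frac{2\lambda J}{\varepsilon}-\frac{\ell}{\lambda\varepsilon}.$$
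Let $\Gamma_2=(\tilde\theta_P-L_j(P))_+$. From $\tilde\theta_P\le t_P+J$, (3) and (4),
$$\frac{\mathbb E\Gamma_2}{s}\le\kappa\varepsilon+\sqrt{\frac{2\kappa}k}+2\kappa\lambda+\frac\ell{\lambda k}\le C\Big\{\Delta(k)+\lambda+\frac{1+\ell}{\lambda k}\Big\}. \tag{13}$$
The last step uses $\kappa\varepsilon\le\Delta(k)$ and $k^{-1/2}\le\lambda+1/(\lambda k)$.

**Comparison with the selected segment.** Let $\Gamma=\Gamma_1+\Gamma_2$, so that $L_j(P)\ge X-\Gamma$. Let $\widehat L\ge0$ be the maximum attained in Step 3 of Procedure 1.

If $X>0$ and $\Gamma\le\eta|P|$, then $L_j(P)\ge(1-\gamma)|P|$. The pair $(j,P)$ is eligible, so $\widehat L\ge X-\Gamma$. Otherwise, either $X=0$ or $X\le|P|<\Gamma/\eta$. In every case,
$$\widehat L\ge X-\Gamma/\eta.$$

On the event (5), the procedure has $\mathrm{FDP}\le\gamma$ and makes at least $\widehat L$ true discoveries. That event has probability at least $1-\alpha$, and $X\le\beta s$. Hence
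$$s\,\mathrm{Pow}_\gamma(\widehat D)\ge\mathbb EX-\mathbb E\Gamma/\eta-\beta s\alpha.$$
Insert (12) and (13), and take the supremum over $D$. ∎

## D Proof of Proposition 1

We may assume $c_0\le1$. Take rules $D$ whose power is within $o(1)$ of $\Omega_Q(\gamma)$, truncated at $\beta s$ as in Supplement C.

Let $\Psi(n)$ be the sum of the $n$ largest $p_i(Z)$, interpolated linearly. This function is concave and $1$-Lipschitz. Fix $\tau\in(0,1)$ and put
$$x=(1-\tau)|D|+\tau c_0s\le\beta s.$$
Let $P$ contain the $\lfloor x\rfloor$ hypotheses with smallest *lfdr*. With probability tending to one, $\Psi(c_0s)\ge(1-\gamma_0)c_0s$. Concavity, $\Psi(|D|)\ge p(Z)_D$ and (6) give
$$\theta_P\ge(1-\tau)\theta_D+\tau(1-\gamma_0)c_0s-o_P(s).$$
When $\mathrm{FDP}(D)\le\gamma$, the right side is at least
$$(1-\gamma)x+\tau(\gamma-\gamma_0)c_0s-o_P(s).$$
Take $\eta\le\tau(\gamma-\gamma_0)c_0/(2\beta)$. Outside an event of vanishing probability, $\mathrm{FDP}(D)\le\gamma$ then implies $\mathrm{FDP}(P)\le\gamma-\eta$.

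All counts are bounded by $\beta s$, so $\Omega_Q(\gamma-\eta)\ge(1-\tau)\Omega_Q(\gamma)-o(1)$. Since $\Omega_Q\le1$, letting $\tau\downarrow0$ completes the proof. ∎

## E Proof of Theorem 4

The effect $\xi_i=\theta_i\mu_i$ equals $0$, $1$ or $2$ with probabilities $1-\pi$, $1/2$ and $\pi-1/2$. Let $W=U+\sigma\zeta$, where the $U_i$ are i.i.d. and

- uniform on $\{2,4,\dots,2m^2\}$ under $Q_m$;
- uniform on $\{1,2,\dots,2m^2\}$ under $Q_m'$.

Put $X_i=U_i+\xi_i$ and $I=\{4,\dots,2m^2\}$. Under both laws, $\mathbb P(X_i=x)=1/(2m^2)$ for every $x\in I$. Thus $\mathcal E=\{X\in I^m\}$ has the same probability under both, and that probability is at least $1-3/(2m)$.

Given $\mathcal E$, the data $Z=X+\sigma\zeta$ have the same law in the two models. Under $Q_m'$ and given $\mathcal E$, the vector $\theta$ retains its prior law and is independent of $Z$.

**Part 1.** Under $Q_m$, $X_i$ is odd exactly when $\xi_i=1$. Let $D_0$ reject when the integer nearest to $Z_i$ is odd. It makes at least $m(1-\tau)/2-o_P(m)$ true discoveries and at most $m\tau/2+o_P(m)$ false ones. Its FDP is therefore at most $\tau+o_P(1)$, which proves Part 1.

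**Part 2.** Let $D$ control the FDX under $Q_m'$, and put $n=\lceil\sqrt m\rceil$. Under $Q_m'$, given $\mathcal E$ and $D$, the number of false discoveries is $\mathrm{Binomial}(|D|,1-\pi)$. Hoeffding's inequality gives
$$\alpha\ge\{1-e^{-2n(1-\pi-\gamma)^2}\}\,\mathbb P_{Q_m'}(\mathcal E,\ |D|\ge n).$$
The last probability is the same under $Q_m$. Hence $\mathbb P_{Q_m}(|D|\ge n)\le\alpha+o(1)$, and
$$\mathbb E_{Q_m}\theta_D\le n+s\,\mathbb P_{Q_m}(|D|\ge n)+\sqrt s\le\{\alpha+o(1)\}s.$$

**Failure of (6).** Under $(Q_m+Q_m')/2$ and given $\mathcal E$, the mixture component is a fair coin independent of $Z$. With probability tending to one, $D_0$ has size of order $m$, and its size is always at most $2s$.

Its FDP is at most $\tau+o_P(1)$ in one component and equals $1-\pi+o_P(1)$ in the other. Since $\tau<1-\pi$, every function of $Z$ has mean absolute error at least of order $s$ as a predictor of $\theta_{D_0}$. ∎
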